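\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\Z{\mathbf{Z}}
\def\R{\mathbf{R}}
\def\N{\mathbf{N}}
\def\F{\mathbf{F}}
\def\E{\mathbf{E}}
\def\xc{\mathrm{xc}}
\def\Spec{\mathrm{Spec}}
\def\eps{\varepsilon}

\begin{document}

\mainmatter
\title{Optimality of the discrete Farkas lemma\\ for set partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For $A\in\N^{m\times n}$ and $b\in\N^m$, Lasserre's discrete Farkas lemma describes the integer hull of $Ax=b$, $x\geq0$ by a linear program of size $n\prod_i(b_i+1)$. For set partitioning this is $n2^m$. We prove that the base $2$ is optimal, even for sets of bounded size. For every $\eps>0$ and every large $k$, linear formulations of the perfect matching polytope of the complete $k$-uniform hypergraph on $m$ points have size at least $2^{(1-\eps)m}$, and so do relaxations with any prescribed integrality gap. Thus the Set Cover Conjecture holds unconditionally for linear formulations. We also show that the product $\prod_i(b_i+1)$ has the optimal exponent for every right-hand side $b$.
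\end{abstract}

\section{Introduction}

Let $A\in\N^{m\times n}$ have nonzero columns $A_1,\ldots,A_n$, let $b\in\N^m$, and put
\[
P(A,b):=\mathrm{conv}\{x\in\N^n\,|\,Ax=b\},\qquad N(b):=\prod_{i=1}^m(b_i+1).
\]
We ask how large a linear program (LP) must be if it is to describe $P(A,b)$.
\vspace{0.2cm}

{\bf Contribution}. The {\it discrete Farkas lemma} of Lasserre \cite{farkas} says that $P(A,b)\neq\emptyset$ exactly when
\begin{equation}
\label{cert}
z^b-1=\sum_{j=1}^nQ_j(z)(z^{A_j}-1)
\end{equation}
for polynomials $Q_j$ with nonnegative coefficients. Read the coefficient of $z^u$ in $Q_j$ as a flow from $u$ to $u+A_j$. Then (\ref{cert}) describes the unit flows from $0$ to $b$ in an acyclic network. These are convex combinations of paths, so only monomials dividing $z^b$ occur, and the map $x_j=Q_j(1,\ldots,1)$ projects the solutions of (\ref{cert}) onto $P(A,b)$; see also \cite{hull,martin}. Hence the {\it extension complexity}, that is, the least number of inequalities in an LP that projects onto $P(A,b)$, satisfies
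\begin{equation}
\label{upper}
\xc(P(A,b))\,\leq\,n\,N(b).
\end{equation}

The basic case is {\it set partitioning}, where $b=(1,\ldots,1)$ and $N(b)=2^m$. Let $P_{m,k}$ be the polytope obtained when the columns of $A$ are all the $k$-subsets of an $m$-set. We prove that
\begin{equation}
\label{main}
\lim_{k\to\infty}\ \liminf_{m\to\infty,\;k|m}\ \xc(P_{m,k})^{1/m}\,=\,2.
\end{equation}
More precisely, for large $k$, an LP of size $2^{(1-\eps)m}$ cannot even certify with a fixed positive margin the infeasibility of all infeasible subsystems. No restriction is placed on the coefficients, the auxiliary variables or the symmetry of the LP.

Statement (\ref{main}) is the analogue for linear formulations of the {\it Set Cover Conjecture} of Cygan et al.\ \cite{cygan}. That conjecture asserts that no algorithm solves set cover (equivalently, set partitioning) with sets of size at most $k$ in time $2^{(1-\eps)m}$, with $\eps>0$ independent of $k$. A recent preprint of Chen, Mao and Zhang \cite{chen} announces its refutation. By (\ref{main}), no such speed-up can come from a smaller linear formulation.

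Exponential lower bounds on extension complexity go back to Fiorini et al.\ \cite{fiorini}, and Rothvoss \cite{rothvoss} proved $\xc(P_{m,2})=2^{\Omega(m)}$. To our knowledge, all earlier bounds for $P_{m,k}$ lose a constant factor in the exponent. The whole content of (\ref{main}) is that this loss disappears.

We also treat an arbitrary right-hand side. For {\it every} $b$ with $N(b)$ large, there is a matrix $A$ with at most $N(b)^{\eps}$ columns for which $\xc(P(A,b))\geq N(b)^{1-\eps}$.
\vspace{0.2cm}

{\bf Methodology}. As in Gomory's group relaxation \cite{gomory}, our valid inequalities come from mapping $Ax=b$ into a finite abelian group. By Yannakakis' argument \cite{yannakakis}, a small LP writes their slacks as short sums of nonnegative products. For groups with elements of large order, a factor of such a product has only subexponentially many relevant Fourier coefficients. So a factor can detect the sum of a group of columns only by essentially naming that sum, and naming the union of half of the blocks of a partition costs $m$ bits.

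For sets of bounded size we apply this inside a random window of boundedly many blocks. The window is modelled on \cite{rothvoss,braun}, and the chain rule we use is that of \cite{barak}. These methods control only the {\it average} information spent on a window, which is not enough for the sharp constant. We show that a window rarely receives much more than its share. What remains is a sum of nonnegative functions, each depending on fewer than half of the blocks (as in \cite{chan}), and Liouville's theorem rules this out.

\section{Notation and preliminary results}

We write $[r]:=\{1,\ldots,r\}$ and $\log:=\log_2$, and $c'$ is the transpose of $c$. For a function $g$ on a finite set, $\E g$ is its mean. Entropy and mutual information are denoted by $H$ and $I$.

A {\it linear description of size $R$} of a set $\Omega\subset\R^n$ represents it as an affine image of a polyhedron defined by $R$ inequalities and any number of equations. The least such size is $\xc(\Omega)$. It does not increase when we pass to a face.

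\begin{lemma}[Yannakakis \cite{yannakakis}]
\label{factor}
Let $\Omega\neq\emptyset$ have a linear description of size $R-1$, and let the affine functions $f_w$, $w\in W$, be nonnegative on $\Omega$. Then there are nonnegative functions $a_t$ and $g_t$ with
\[
f_w(x)=\sum_{t=1}^Ra_t(x)g_t(w),\qquad x\in\Omega,\ w\in W.
\]
\end{lemma}
\begin{proof}
Fix a preimage of each $x$. Let the $a_t(x)$ be its $R-1$ slacks and the constant $1$, and apply the affine form of Farkas' lemma to each $f_w$. \qed
\end{proof}

Let $\Gamma$ be a finite abelian group and $\widehat\Gamma$ its dual, written additively. For $g:\Gamma^h\to\R_+$ and $\xi\in\widehat\Gamma^h$ let $\hat g(\xi):=\E[g\,\overline{\chi_\xi}]$, and put
\[
\Spec_\rho(g):=\{\xi\,:\,|\hat g(\xi)|\geq\rho\,\E g\}.
\]
Let $x=(X_1,\ldots,X_r)$ with $X_j\in\Z^h$. For $w\in\Gamma^h$ and $\lambda\in\widehat\Gamma^r$ define
\[
z(x,w):=\Big(\sum_iX_{ji}w_i\Big)_{j\in[r]},\qquad \lambda\circ x:=\Big(\sum_jX_{ji}\lambda_j\Big)_{i\in[h]}.
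\]
If $w\mapsto z(x,w)$ is onto $\Gamma^r$, then the mean of $g$ on the fibre $\{w: z(x,w)=z\}$ equals
\begin{equation}
\label{fibre}
\sum_{\lambda\in\widehat\Gamma^r}\hat g(\lambda\circ x)\,\chi_\lambda(z).
\end{equation}
Deleting the terms with $\lambda\circ x\notin\Spec_\rho(g)$ changes (\ref{fibre}) by at most $\rho|\Gamma|^r\E g$.

\subsection{Preliminary result}

The next statement combines two known ideas: large spectra have many additive relations \cite{shkredov}, and large families of words shatter many coordinates \cite{haussler}.

\begin{proposition}
\label{spec}
For all $C,\eta>0$ and $M\geq1$ there is an integer $q=q(C,\eta,M)$ such that the following holds for every $\rho\in(0,1]$ and all $h$ that are large in terms of $C,\eta,M,\rho$. Let $g:\Gamma^h\to\R_+$ be nonzero, with $\max g\leq2^{Ch}\E g$. Let $\phi$ be a homomorphism from $\widehat\Gamma$ to an abelian group, applied coordinatewise. Let $\Sigma$ be a set of at most $M$ elements of that group whose nonzero differences all have order greater than $q$. Then
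\[
|\phi(\Spec_\rho(g))\cap\Sigma^h|\,\leq\,2^{\eta h}.
\]
\end{proposition}
\begin{proof}
A {\it box} consists of a set of $d\geq0$ coordinates and a pair of distinct elements of $\Sigma$ for each of them. A family $\mathcal F\subset\Sigma^h$ {\it shatters} the box if it realizes all its $2^d$ patterns. Every $\mathcal F$ shatters at least $|\mathcal F|$ boxes. Indeed, split $\mathcal F$ according to the last coordinate and use induction: a box on the other coordinates that is shattered by $j\geq1$ of the parts gives $1+\binom j2\geq j$ boxes shattered by $\mathcal F$.

Choose $\gamma=\gamma(\eta,M)>0$ so that $\sum_{d\leq\gamma h}\binom hdM^{2d}\leq2^{\eta h}$ for all $h$, and choose $q$ with $\gamma\log q\geq2C+2$. If the conclusion fails, a box with $d>\gamma h$ is shattered. Pick $\xi^v\in\Spec_\rho(g)$ realizing each pattern $v\in\{0,1\}^d$. Let
\[
T:=2^{-d}\sum_v\omega_v\chi_{\xi^v},
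\]
where $|\omega_v|=1$ and the phases are chosen so that $\E[g\overline T]\geq\rho\,\E g$. Jensen's inequality gives
\[
\rho^{2q}\,\leq\,\E[g|T|^{2q}]/\E g\,\leq\,2^{Ch}\,\E|T|^{2q}.
\]
The last mean is at most the probability that $\sum_{l\leq q}\xi^{v_l}=\sum_{l\leq q}\xi^{v'_l}$, for independent uniform patterns $v_l,v'_l$. By the assumption on orders, this equality forces $\sum_lv_l=\sum_lv'_l$ in $\Z^d$. That has probability $(\binom{2q}q4^{-q})^d\leq q^{-d/2}$. Hence $\rho^{2q}\leq2^{-h}$, which is false for large $h$. \qed
\end{proof}

\section{Main result}

We begin with set partitioning and then turn to an arbitrary right-hand side.

\subsection{The case $b=(1,\ldots,1)$}

Let $k$ divide $m$ and let $n=\binom mk$. The vertices of $P_{m,k}\subset\R^n$ are the incidence vectors of the partitions of $[m]$ into $k$-sets, which we call {\it blocks}.

\begin{theorem}
\label{th1}
Let $\eps\in(0,1)$ and $\theta\in(0,1]$. There is $k_0$ such that the following holds for every $k\geq k_0$ and every sufficiently large multiple $m$ of $k$. If $\Omega\supset P_{m,k}$ has a linear description of size at most $2^{(1-\eps)m}$, then some $c\in\{0,1\}^n$ satisfies
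\[
\min_{x\in P_{m,k}}c'x\,\geq\,1\qquad\mbox{and}\qquad\inf_{x\in\Omega}c'x\,<\,\theta.
\]
In particular, $2^{(1-\eps)m}<\xc(P_{m,k})\leq m^k2^m$.
\end{theorem}
The proof occupies \S\ref{proofs}.

\subsection{Discussion}

(a) Think of $c$ as marking a set of deleted columns. Then $\min c'x\geq1$ says that the remaining system has no solution in $\N^n$. The LP (\ref{cert}) certifies this with margin $1$ for every such $c$. Theorem \ref{th1} says that an LP of size $2^{(1-\eps)m}$ misses the margin $\theta$ for some $c$, so its integrality gap exceeds $1/\theta$.

(b) The set covering and set packing polytopes of the complete $k$-uniform hypergraph have $P_{m,k}$ as a face, so they too need size $2^{(1-\eps)m}$. So does the knapsack equation with coefficients $\sum_{i\in e}2^{i-1}$, one for each $k$-set $e$, and right-hand side $b=2^m-1$. Indeed, the binary digit sum is subadditive, so every solution has $\sum_ex_e\geq m/k$, with equality exactly for the partitions. Thus a single equation with $(\log b)^{O(1)}$ variables can need size $b^{1-\eps}$.

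(c) Earlier lower bounds for knapsack polytopes, from \cite{pokutta} to the recent bound $2^{\Omega(n)}$ of Pelleriti and Pokutta \cite{pelleriti}, do not determine the exponent of $b$. For algorithms that exponent was studied, conditionally on the Strong Exponential Time Hypothesis, in \cite{abboud}. Kwan, Sauermann and Zhao \cite{kwan} constructed polytopes with $N$ vertices, dimension $N^{o(1)}$ and extension complexity $N^{1-o(1)}$. Their matrix is a polynomial of low degree in Boolean variables. The usual encodings of such polynomials by set partitioning lose a constant factor in the exponent, and an exponent-preserving reduction from satisfiability to set cover is left open in \cite{cygan}. This is why we work with $Ax=b$ directly.

(d) Our argument gives no explicit value of $k_0$, and it does not apply to semidefinite formulations.

\subsection{The general case}

The encoding in (b) uses only whole binary digits, so it does not reach $N(b)=3^m$ when $b=(2,\ldots,2)$. If we allow more columns, the exponent in (\ref{upper}) is optimal for every $b$.

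\begin{theorem}
\label{th2}
For every $\eps\in(0,1)$ there is $N_0$ with the following property. For every $m$ and every $b\in\N^m$ with $N(b)\geq N_0$, there is $A\in\N^{m\times n}$ such that
\[
n\,\leq\,N(b)^{\eps}\qquad\mbox{and}\qquad\xc(P(A,b))\,\geq\,N(b)^{1-\eps}.
\]
\end{theorem}
\begin{proof}
Let $u:=\lceil8/\eps\rceil$, let $r\geq3$ be odd and large in terms of $\eps$, and put $D:=r^{u+1}+1$ and $B:=D^u$. All constants below depend only on $\eps$, and $N(b)\to\infty$.

\medskip\noindent
{\it Step 1: the matrix.} Start with $y=b$. For $j=1,\ldots,r$, choose $i$ with $y_i\geq1$, let $\tau_j$ be $\lfloor y_i/2\rfloor+1$ times the $i$-th unit vector, and subtract $\tau_j$ from $y$. The final vector satisfies $N(y)\geq3^{-r}N(b)$.

Form a vector $\beta\in\{1,\ldots,B\}^h$ from $y$ as follows. Delete the zero entries, keep the other entries that are at most $B$, and replace each $y_i>B$ by $d_i:=\lfloor\log_Dy_i\rfloor\geq u$ entries equal to $r^u$. For these $i$,
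\[
(r^u+1)^{d_i}\,\leq\,y_i+1\,\leq\,D^{d_i+1}\,\leq\,(r^u+1)^{d_i(1+1/u)^2}.
\]
Hence $N(y)^{1-2/u}\leq N(\beta)\leq N(b)$. Also $2^h\leq N(\beta)$ and $h\to\infty$.

Let $\Phi:\N^h\to\N^m$ be the linear map that returns the kept entries to their places and reads each group of $d_i$ new entries as digits in base $D$. Then $\Phi(\beta)\leq y$. If $0\leq X_1,\ldots,X_r\leq\beta$, there are no carries, so $\sum_j\Phi(X_j)=\Phi(\beta)$ is equivalent to $\sum_jX_j=\beta$.

Put $\sigma:=(4/r)\ln(B+1)$, and let $\mathcal A$ be the set of $X\in\N^h$ with $X\leq\beta$ and at most $\sigma h$ nonzero entries. Since $B$ is polynomial in $r$, we have $|\mathcal A|\leq2^{\eps h/2}$ for large $r$. The matrix $A$ has a column $\tau_j+\Phi(X)$ of {\it type} $j$ for every $j\in[r]$ and $X\in\mathcal A$, except that we add $y-\Phi(\beta)$ to the columns of type $1$. Thus $n\leq N(b)^\eps$.

By the choice of $\tau_j$, a solution that uses exactly one column of each type below $j$ uses at most one of type $j$. So $P(A,b)$ has a face $P'$ whose vertices correspond to the tuples $x=(X_1,\ldots,X_r)\in\mathcal A^r$ with $\sum_jX_j=\beta$.

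\medskip\noindent
{\it Step 2: a random solution.} For each $i$ independently, make $\beta_i$ draws from a P\'olya urn with $r$ colours of initial weight $2/r$ each. Let $X_{ji}$ be the number of draws of colour $j$. Then
\[
\Pr[X_{ji}\neq0]\,\leq\,\sum_{l=0}^{\beta_i-1}\frac{2/r}{2+l}\,\leq\,\frac\sigma2.
\]
Call $x$ {\it typical} if $x\in\mathcal A^r$ and, for each $j$, some urn produced only colour $j$. By independence of the urns, $x$ is typical with probability tending to $1$.

The {\it atoms} of a family $\mathcal I$ of subsets of $[r]$ are the maximal sets that no member of $\mathcal I$ splits. We claim that if no atom has more than $r/2$ elements, then for any vectors $v_I$,
\begin{equation}
\label{urn}
\Pr\Big[\sum_{j\in I}X_j=v_I\ \mbox{ for all }I\in\mathcal I\Big]\,\leq\,\frac1{N(\beta)}.
\end{equation}
Adding the members one at a time, we find a subfamily $\mathcal I'$ with an atom $J$, $|J|>r/2$, and a member $I_0$ that splits $J$ into parts of size at most $r/2$. After taking complements, the members of $\mathcal I'$ are disjoint from $J$ and cover $[r]\setminus J$. The three groups of colours $[r]\setminus J$, $J\cap I_0$ and $J\setminus I_0$ have weights $s_1,s_2,s_3\in(0,1]$ with sum $2$. In urn $i$ they receive $(k_1,k_2,k_3)$ draws with probability
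\[
\frac1{\beta_i+1}\prod_{l=1}^3\binom{k_l+s_l-1}{k_l}\,\leq\,\frac1{\beta_i+1}.
\]
The successive colours drawn in the first group come from an infinite P\'olya sequence that is independent of $(k_1,k_2,k_3)$. Fix this sequence. The total of the counts over $I\in\mathcal I'$ is then strictly increasing in $k_1$, so it determines $k_1$, and the count in $I_0$ then determines $k_2$. Multiplying over $i$ gives (\ref{urn}).

\medskip\noindent
{\it Step 3: valid inequalities.} Put $C:=2\log(B+1)$, $\eta:=\eps/(4r)$ and $M:=(B+1)^r$. Take a prime $p$ larger than $B$ and $q(C,\eta,M)$. Let $V\subset\F_p^r$ be a subspace that contains the all-ones vector, and let $\mathcal I(V)$ be the family of sets whose indicator vectors lie in $V$. Call $V$ {\it tame} if $\mathcal I(V)$ has an atom $J(V)$ with more than $r/2$ elements, and in that case fix $j_V\in J(V)$. Let
\[
\Gamma:=\bigoplus_{V\ \mathrm{tame}}\F_p^r/V,
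\]
and let $d^V_j\in\Gamma$ be the class of the $j$-th unit vector in the summand $V$. We have $d^V_{j_V}\neq0$, since otherwise $J(V)=\{j_V\}$.

Define $\varphi_j:\Gamma\to\Z$ as follows. Put $\varphi_j(d^V_j):=-1$ if $j=j_V$. Put $\varphi_j:=0$ at $0$ and at the other elements $d^V_j$, and $\varphi_j:=r$ elsewhere. Let $\Lambda(z):=1+\sum_j\varphi_j(z_j)$ for $z\in\Gamma^r$. Then $\Lambda\leq1+r^2$, $\Lambda(0)=1$, and $\Lambda(d^V)=0$ for $d^V:=(d^V_j)_j$.

Moreover $\Lambda(z)\geq0$ whenever $\sum_jz_j=0$. This is clear if some $\varphi_j(z_j)=r$. Otherwise the sets $I_V:=\{j:z_j=d^V_j\neq0\}$ are disjoint, and $I_V\in\mathcal I(V)$. If $j_V\in I_V$, then $I_V\supset J(V)$, and this can happen for at most one $V$.

So for every $w\in\Gamma^h$ with $\sum_i\beta_iw_i=0$, the map $x\mapsto\Lambda(z(x,w))$ extends to an affine function that is nonnegative on $P'$. Lemma \ref{factor} gives
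\[
\Lambda(z(x,w))=\sum_{t=1}^Ra_t(x)g_t(w),\qquad R=\xc(P')+1.
\]
Set $g_t:=0$ for the other $w$. Discard the zero terms and normalize $\E g_t=1$, so that $\sum_ta_t(x)\leq1+r^2$. We may assume that $R\leq N(\beta)$.

\medskip\noindent
{\it Step 4: counting.} Let $x$ be typical. Then $w\mapsto z(x,w)$ is onto, and we average the last identity over the fibre $z=0$, where its left side is $1$. The terms with $a_t(x)<1/(4R|\Gamma|^r)$ contribute at most $1/4$. Each of the other terms satisfies $\max g_t\leq4(1+r^2)R|\Gamma|^r\leq2^{Ch}$.

Put $\rho:=1/(8(1+r^2)|\Gamma|^r)$ and identify $\widehat\Gamma$ with $\Gamma$ by choosing a basis. Each $\lambda\in\widehat\Gamma^r$ is then a matrix over $\F_p$ whose rows lie in $\F_p^r$. Let $V_t(x)$ be spanned by the all-ones vector and the rows of all $\lambda$ with $\lambda\circ x\in\Spec_\rho(g_t)$.

Suppose that $V=V_t(x)$ is tame. Since $\sum_jv_jd^V_j=0$ for $v\in V$, all these $\lambda$ satisfy $\chi_\lambda(d^V)=1$. By (\ref{fibre}), the means of $g_t$ on the fibres $z=0$ and $z=d^V$ differ by at most $2\rho|\Gamma|^r$. If $a_t(x)>0$, the second mean vanishes, because $\Lambda(d^V)=0$. So these terms also contribute at most $1/4$. Hence for every typical $x$ there is a $t$ with $\max g_t\leq2^{Ch}$ for which $V_t(x)$ is not tame.

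Fix such a $t$. The space $V_t(x)$ is generated by the all-ones vector and $r$ of the matrices $\lambda$, and there are $O(1)$ choices for these. For fixed $\lambda$ the entries of $\lambda\circ x$ lie in a fixed set of size at most $M$. By Proposition \ref{spec}, at most $2^{\eta h}$ values of $\lambda\circ x$ lie in $\Spec_\rho(g_t)$. The $r$ values determine $\sum_{j\in I}X_j$ for all $I\in\mathcal I(V_t(x))$ modulo $p$, and so exactly, as $p>B$. By (\ref{urn}), $V_t(x)$ fails to be tame with probability $O(2^{r\eta h}/N(\beta))$.

Therefore $R$ is at least a constant times $N(\beta)^{1-\eps/4}$, and hence at least a constant times $N(b)^{1-\eps/2}$. \qed
\end{proof}

\section{Proof of Theorem \ref{th1}}
\label{proofs}

We may assume that $\theta\leq1/2$. For $y\in\{0,1\}^\ell$ let $|y|:=\sum_jy_j$, and call $y$ {\it odd} if $|y|$ is odd.

\subsection{Functions of fewer than half of the coordinates}

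\begin{lemma}
\label{junta}
Let $\alpha\in(0,1/2)$. There are an odd $L$, a number $\delta\in(0,1)$ and an $\ell_0\geq L$ with the following property. Let $\ell\geq\ell_0$ with $\alpha\ell\in\N$, and let $F:\{0,1\}^\ell\to\R$ be a sum of nonnegative functions, each depending on at most $\alpha\ell$ coordinates. Then for some odd $s\leq L$, the mean of $F$ on $\{|y|=s\}$ differs from $s-\theta$ by more than $\delta$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples with $L,\ell\to\infty$ and $\delta\to0$. Regard each summand as a function of exactly $\alpha\ell$ coordinates, and let $c_j\geq0$ be the sum of their means on the inputs of weight $j$. The mean of $F$ on $\{|y|=s\}$ is $\sum_{j\leq s}c_jB_\ell(s,j)$, where the hypergeometric probabilities $B_\ell(s,j)$ tend to
\[
B(s,j):=\binom sj\alpha^j(1-\alpha)^{s-j}>0.
\]
Each $c_j$ therefore stays bounded. Along a subsequence we obtain limits $c_j\geq0$ with $\sum_jc_jB(s,j)=s-\theta$ for all odd $s$. Taking $s$ within $1$ of $j/\alpha$ and using Stirling's formula gives $c_j=O(j^{3/2})$.

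Put $d_j:=c_j-(j/\alpha-\theta)$, so that $\sum_jd_jB(s,j)=0$ for odd $s$. The function
\[
\Psi(v):=\sum_{j\geq0}\frac{d_j\alpha^j}{(v-1+\alpha)^{j+1}}
\]
is holomorphic outside the disc $\Delta:=\{|v-1+\alpha|\leq\alpha\}$ and vanishes at infinity. For $|v|>1$ we have the absolutely convergent expansion
\[
\Psi(v)=\sum_{s\geq0}\Big(\sum_{j\leq s}d_jB(s,j)\Big)v^{-s-1}.
\]
Only even $s$ occur, so $\Psi(-v)=-\Psi(v)$. Since $\alpha<1/2$, the discs $\Delta$ and $-\Delta$ are disjoint, and this identity extends $\Psi$ to an entire function. By Liouville's theorem $\Psi=0$. Hence $d_0=0$, that is, $c_0=-\theta<0$, a contradiction. \qed
\end{proof}

\subsection{Constants and flat functions}

We choose the constants in the following order.
\begin{itemize}
\item Take a rational $\eta\in(0,\eps/40]$ and put $\alpha:=1/2-\eta$. Take $L,\delta,\ell_0$ from Lemma \ref{junta}, and put $\delta_1:=\delta/(10L)$ and $C:=2+3/(\eta\delta_1)$.
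\item Take $\ell\geq\max(\ell_0,\eta^{-4}/\delta_1)$ with $\alpha\ell\in\N$ and $L\log\ell\leq\eta\ell/4$.
\item Take an integer $u$ with $2^u>q(2C,\eta/(4\ell),\ell)$. Put $\nu:=\ell^2u$, $\Gamma:=\Z/2^\nu\Z$ and $\rho:=\delta/(2\ell|\Gamma|^\ell)$.
\item Let $k$ be large in terms of all these, and let $m$ be large in terms of $k$. Put $h:=\ell k$ and $r:=m/k$.
\end{itemize}
We identify $\widehat\Gamma$ with $\Gamma$, identify a block with its indicator vector, and write $w(e):=\sum_{i\in e}w_i$.

Let $|S|=h$. A {\it slice} of $\Gamma^S$ is obtained by prescribing the coordinates in a set $K\subset S$ with $|K|\leq Lk$. A nonzero function $g:\Gamma^S\to\R_+$ is {\it flat} if it is supported on a slice and $\max g$ is at most $2^{Ch}$ times its mean on that slice.

Let $x=(e_1,\ldots,e_\ell)$ be an ordered partition of $S$ into blocks. For $y\in\{0,1\}^\ell$, let $g[x,y]$ be the mean of $g$ over those $w$ with $w(e_j)=2^{\nu-1}y_j$ for all $j$. Call $e_i$ and $e_j$ equivalent if $\lambda_i\equiv\lambda_j\pmod2$ for every $\lambda\in\Gamma^\ell$ with $\lambda\circ x\in\Spec_\rho(g)$. Merging equivalent blocks gives a partition $\pi(g,x)$ of $S$. A partition of $S$ is {\it balanced} if it has at most $\ell$ classes, all of size less than $(1-\alpha)h$.

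\begin{lemma}
\label{flat}
Let $g$ be flat.

{\rm (i)} As $x$ varies, $\pi(g,x)$ takes at most $2^{\eta h}$ values.

{\rm (ii)} If $\pi(g,x)$ is not balanced, there is a nonnegative function $F$ of at most $\alpha\ell$ coordinates such that $|g[x,y]-F(y)|\leq\rho|\Gamma|^\ell\,\E g$ for all odd $y$.
\end{lemma}
\begin{proof}
(i) Let $g'$ be the restriction of $g$ to its slice, viewed as a function on $\Gamma^{S\setminus K}$. A vector lies in $\Spec_\rho(g)$ if and only if its restriction to $S\setminus K$ lies in $\Spec_\rho(g')$. Since $|S\setminus K|\geq h/2$, Proposition \ref{spec} applies to $g'$ with the constant $2C$.

Fix $\lambda\in\Gamma^\ell$. The nonzero differences of its entries have fewer than $\ell^2$ distinct $2$-adic valuations. So for some $i\in[\ell^2]$ none of these valuations lies in $[(i-1)u,iu)$. Let $\phi$ be reduction modulo $2^{iu}$, and let $\Sigma$ be the set of entries of $\phi(\lambda)$. Nonzero differences in $\Sigma$ have order greater than $2^u$. By Proposition \ref{spec}, the vectors $\lambda\circ x$ that lie in $\Spec_\rho(g)$ have at most $2^{\eta h/(4\ell)}$ parity patterns on $S\setminus K$.

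The equivalence of blocks is generated by $\ell$ vectors $\lambda$. So the trace of $\pi(g,x)$ on $S\setminus K$ has at most $|\Gamma|^{\ell^2}2^{\eta h/4}$ possibilities. The points of $K$ can be assigned to classes in at most $\ell^{Lk}\leq2^{\eta h/4}$ ways. The product is at most $2^{\eta h}$ for large $k$.

(ii) By (\ref{fibre}), $g[x,y]=\sum_\lambda\hat g(\lambda\circ x)(-1)^{\sum_j\lambda_jy_j}$. Keep only the terms with $\lambda\circ x\in\Spec_\rho(g)$. There is a set $J$ of at least $(1-\alpha)\ell$ indices on which each remaining $\lambda$ has constant parity. For odd $y$, the parity of $\sum_{j\in J}y_j$ is determined by the coordinates outside $J$. So on odd $y$ the remaining sum is a function of those coordinates. Take the positive part of its real part; this does not increase the error, as $g[x,y]\geq0$. \qed
\end{proof}

\subsection{Random partitions}

For a probability distribution on the $k$-subsets of a set $U$, with density $\kappa$ relative to the uniform one, put
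\[
f_\kappa:=\min\{\max(\log\kappa,0),\,k/\eta\}.
\]
The proof of the next lemma follows the entropy proof of Bregman's theorem \cite{radha}.

\begin{lemma}
\label{oneblock}
Let $(e_1,\ldots,e_{r'})$ be a random ordered partition of $U$ into blocks. Suppose that its law is invariant under reordering and has density at most $2^D$ relative to the uniform law. Let $\kappa$ be the density of $e_1$. If $r'$ is large in terms of $k$ and $\eta$, then $\E f_\kappa(e_1)\leq D/r'+3$.
\end{lemma}
\begin{proof}
Let $U_j:=e_j\cup\cdots\cup e_{r'}$, and let $\tilde e_j$ be a uniform $k$-subset of $U_j$. Let $D_j$ be the expected relative entropy of the law of $e_j$, given the earlier blocks, with respect to the uniform law on the $k$-subsets of $U_j$. Then $\sum_jD_j\leq D$ by the chain rule. The variational inequality for relative entropy and Jensen's inequality give
\[
\E f_\kappa(e_1)=\E f_\kappa(e_j)\,\leq\,D_j+\log\E\,2^{f_\kappa(\tilde e_j)}.
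\]
Fix the unordered partition, and call a $k$-set {\it transversal} if it meets $k$ blocks. The set $U_j$ is the union of $v=r'-j+1$ uniformly chosen blocks. So $\tilde e_j$ is transversal except with probability at most $k^2/v$, and given this it is uniform among the transversal sets.

At least half of all $k$-subsets of $U$ are transversal, and $2^{f_\kappa}\leq1+\kappa$. So the mean of $2^{f_\kappa}$ on transversal sets is at most $4$. Hence $\E\,2^{f_\kappa(\tilde e_j)}\leq4+2^{k/\eta}k^2/v$, and it remains to average over $j$. \qed
\end{proof}

\begin{lemma}
\label{lists}
Let $s\leq L$, and let $K$ be a set of $sk$ points disjoint from $U$. For every $h$-set $S$ with $K\subset S\subset K\cup U$, let $\mathcal L(S)$ be a list of at most $2^{\eta h}$ balanced partitions of $S$. Let $e_1,\ldots,e_{\ell-s}\subset U$ be independent blocks with density $\kappa$, where $\E f_\kappa(e_1)\leq(1-\eps/2)k$. Consider the event that the blocks are disjoint and that some partition in $\mathcal L(K\cup e_1\cup\cdots\cup e_{\ell-s})$ splits none of them. This event has probability at most $2\delta_1$.
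\end{lemma}
\begin{proof}
Since $0\leq f_\kappa\leq k/\eta$, Chebyshev's inequality shows that
\begin{equation}
\label{cheb}
\sum_jf_\kappa(e_j)\,\leq\,(1-\eps/2+\eta)h
\end{equation}
except with probability $\eta^{-4}/\ell\leq\delta_1$. Under (\ref{cheb}), at most $\eta\ell$ blocks are {\it heavy}, that is, have $\kappa(e_j)\geq2^{k/\eta}$.

Fix the set of heavy indices, in at most $2^\ell$ ways, and condition on the blocks with these indices. At least $(1-2\eta)\ell$ other blocks remain. Wherever they are not heavy and (\ref{cheb}) holds, their joint density relative to independent uniform blocks is at most $2^{(1-\eps/2+\eta)h}$.

So let these blocks be independent and uniform. Condition on all blocks being disjoint and on the union $S'$ of the remaining ones, of size $h'\geq(1-2\eta)h$. The list is now fixed, and the remaining blocks form a uniform ordered partition of $S'$. Suppose that the classes of a balanced partition meet $S'$ in $h_1,h_2,\ldots$ points. It splits none of these blocks with probability at most
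\[
\ell!\,\frac{\prod_ih_i!}{h'!}\,\leq\,\ell!\,(h+1)^\ell\prod_i\Big(\frac{h_i}{h'}\Big)^{h_i}\,\leq\,\ell!\,(h+1)^\ell\Big(\frac{1/2+\eta}{1-2\eta}\Big)^{(1-2\eta)h}.
\]
As $\eta\leq1/40$, the last power is at most $2^{-(1-8\eta)h}$. Summing over the list and over the heavy indices, we get at most
\[
2^\ell\,\ell!\,(h+1)^\ell\,2^{(10\eta-\eps/2)h},
\]
which is less than $\delta_1$ for large $k$. \qed
\end{proof}

\subsection{End of the proof}

Let $W:=\{w\in\Gamma^m:w([m])=2^{\nu-1}\}$. For $w\in W$, put $c_w(e):=1$ if $w(e)\neq0$, and $c_w(e):=0$ otherwise. Every partition has a block with nonzero sum, so $c_w'x\geq1$ on $P_{m,k}$.

Suppose that $c_w'x\geq\theta$ on $\Omega$ for all $w\in W$. By Lemma \ref{factor}, every ordered partition $x=(e_1,\ldots,e_r)$ of $[m]$ satisfies
\begin{equation}
\label{slack}
|\{j:w(e_j)\neq0\}|-\theta=\sum_{t=1}^Ra_t(x)g_t(w),\qquad w\in W.
\end{equation}
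Here $\log R\leq(1-\eps)m+1$, and $a_t(x)$ does not depend on the order of the blocks. Set $g_t:=0$ outside $W$. We shall contradict Lemma \ref{junta}.

\medskip\noindent
{\it Step 1: restriction to a window.} Choose $x$ uniformly, and independently choose $p$ uniformly in $\{0,\ldots,G-1\}$, where $G:=\lfloor\eta r/\ell\rfloor$. The first $\ell$ blocks form the {\it window} $x_S$, with union $S$. The next $p\ell$ blocks are {\it averaged}, with union $Y$. The others are {\it frozen}, with union $Z$. Choose $w_Z\in\Gamma^Z$ uniformly subject to having sum zero on each frozen block.

For $w_S\in\Gamma^S$, let $g_t^*(w_S)$ be the mean of $g_t(w_S,w_Y,w_Z)$ over all $w_Y$ with sum zero on each averaged block. The function $g_t^*$ is determined by $t$, the set $S$, the averaged blocks and $w_Z$. It does not depend on how $S$ and $Z$ are partitioned. From (\ref{slack}),
\begin{equation}
\label{local}
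\sum_ta_t(x)\,\E g_t^*\,\leq\,\ell,\qquad\sum_ta_t(x)\,g_t^*[x_S,y]=|y|-\theta\quad\mbox{for odd }y.
\end{equation}

By a rule that depends only on $S$ and $g_t^*$, choose disjoint {\it cells} $W_1,W_2,\ldots\subset\Gamma^S$ such that each $g_t^*1_{W_i}$ is flat, for as long as this is possible. The set left over is the {\it remainder}. It has no subset $W'$ for which $g_t^*1_{W'}$ is flat. A cell $W_i$ is {\it bad} if $\pi(g_t^*1_{W_i},x_S)$ is balanced, and {\it good} otherwise.

Split the second sum in (\ref{local}) according to the cells. By Lemma \ref{flat}(ii) and the first part of (\ref{local}), the contribution of the good cells is, on odd $y$, within $\rho|\Gamma|^\ell\ell=\delta/2$ of a sum of nonnegative functions of at most $\alpha\ell$ coordinates. This stays true after averaging over $x$, $p$ and $w_Z$. So it suffices to show, for each odd $s\leq L$, that the remainder and the bad cells contribute at most $\delta/2$ on average when $|y|=s$.

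By symmetry we may take $y=(1,\ldots,1,0,\ldots,0)$. Call $e_1,\ldots,e_s$ the {\it core}, with union $K$, and call the other blocks {\it neutral}. Draw $x$ and $p$ as above. Draw $w$ uniformly subject to having sum $2^{\nu-1}$ on each core block and sum $0$ on each neutral block. Then draw $t$ with probability $a_t(x)g_t(w)/(s-\theta)$. The contribution in question is $s-\theta$ times the probability that $w_S$ lies in the remainder or in a bad cell of $g_t^*$. Since $5L\delta_1=\delta/2$, it is enough to prove that
\begin{equation}
\label{goal}
\Pr[w_S\mbox{ is in the remainder}]\leq2\delta_1,\qquad\Pr[w_S\mbox{ is in a bad cell}]\leq3\delta_1.
\end{equation}

The law of $(x,w,t)$ is invariant under permutations of the neutral blocks $e'_1,\ldots,e'_{r-s}$. We may therefore take the averaged blocks to be $e'_1,\ldots,e'_{p\ell}$, and the neutral blocks of the window to be the next $\ell-s$. Let $B_p$ be the union of the latter, and let $Z_p$ be the union of all later blocks.

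\medskip\noindent
{\it Step 2: the remainder.} Reveal $x$, then $w_K$, and then $w$ on the neutral blocks in reverse order. The chain rule gives
\[
\sum_{j=0}^{G-1}I(t;w_{B_j}\,|\,x,w_K,w_{Z_j})\,\leq\,H(t)\,\leq\,m.
\]
Given $x$, the restrictions of $w$ to the blocks are independent. So, given $x,p,w_K,w_{Z_p}$, conditioning further on $t$ multiplies the law of $w_{B_p}$ by the density $J:=g_t^*(w_S)/\mu$. Here $\mu$ is the mean of $g_t^*(w_K,\cdot)$ over the vectors with sum zero on each block in $B_p$. It follows that $\E\log J\leq m/G\leq2h/\eta$.

Since $\E J^{-1}\leq1$, the negative part of $\log J$ has mean at most $1$, so its positive part has mean at most $3h/\eta$. By Markov's inequality, $J\leq2^{(C-2)h}$ except with probability $\delta_1$. Let $\bar\mu(w_K)$ be the mean of $g_t^*$ on the whole slice given by $w_K$. Then $\mu\leq|\Gamma|^\ell\bar\mu\leq2^h\bar\mu$. Hence, except with probability $\delta_1$,
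\begin{equation}
\label{notpeak}
g_t^*(w_S)\,\leq\,2^{(C-1)h}\,\bar\mu(w_K).
\end{equation}

Let $W'$ be the set of points of the remainder that satisfy (\ref{notpeak}). On each slice given by $K$, the mean of $g_t^*1_{W'}$ is at most $2^{-h}\bar\mu$; otherwise its restriction to that slice would be flat. So $\E[g_t^*1_{W'}]\leq2^{-h}\E g_t^*$. The fibre of $y$ has density $|\Gamma|^{-\ell}$ in $\Gamma^S$, and $s-\theta\geq1/2$. Thus (\ref{local}) gives
\[
\Pr[w_S\in W']\,\leq\,2\ell\,|\Gamma|^\ell\,2^{-h}\,\leq\,\delta_1.
\]
This proves the first bound in (\ref{goal}).

\medskip\noindent
{\it Step 3: the bad cells.} Let $\omega$ consist of $p$, $t$, $w$, the core blocks and the averaged blocks. Given $\omega$, the other blocks form an ordered partition of a known set $U$ into $r'\geq(1-2\eta)r$ blocks, and its law is invariant under reordering. Let $\kappa$ be the conditional density of one of them.

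For each $h$-set $S$ with $K\subset S\subset K\cup U$, the data $\omega$ determine the function $g_t^*$, with $Z=U\setminus S$. They also determine the cell $W_i$ that contains $w_S$, if there is one. Let $\mathcal L(S)$ be the list of the balanced values of $\pi(g_t^*1_{W_i},\cdot)$, and let it be empty if $w_S$ is in the remainder. By Lemma \ref{flat}(i), $|\mathcal L(S)|\leq2^{\eta h}$. If $w_S$ lies in a bad cell, then the neutral blocks of the window satisfy the event of Lemma \ref{lists}. We check that the hypotheses of that lemma hold up to a small error.

First we bound $f_\kappa$. For fixed $p$, the law of $(x,w,t)$ has density at most $R|\Gamma|^r$ relative to the uniform law on all triples. The marginal density of $\omega$ is at least $1/m$, except with probability $1/m$. In that case the conditional law of the remaining blocks has density at most $mR|\Gamma|^r$, and Lemma \ref{oneblock} gives
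\[
\E[f_\kappa(e'_{p\ell+1})\,|\,\omega]\,\leq\,\frac{(1-\eps)k+\nu+1}{1-2\eta}+3\,\leq\,(1-\eps/2)k.
\]

Next we show near independence, by the conditioning argument of \cite{tan}. Put
\[
H_i:=H(e'_i\,|\,t,w,e_1,\ldots,e_s,e'_1,\ldots,e'_{i-1}).
\]
By invariance under reordering, $k\log m\geq H_1\geq H_2\geq\cdots\geq0$. For fixed $p$, compare the conditional law of the neutral blocks of the window, given $\omega$, with the product of its marginals, all of which have density $\kappa$. The expected relative entropy is
\[
\sum_{j=1}^{\ell-s}(H_{p\ell+1}-H_{p\ell+j})\,\leq\,\ell\,(H_{p\ell+1}-H_{(p+1)\ell+1}).
\]
Its average over $p$ is at most $\ell k\log m/G$, which tends to $0$ as $m\to\infty$. By Pinsker's inequality, so does the expected total variation distance.

Lemma \ref{lists} now bounds the probability of a bad cell by $2\delta_1+1/m+o(1)\leq3\delta_1$. This proves (\ref{goal}) and contradicts Lemma \ref{junta}. Hence $\inf_{\Omega}c_w'x<\theta$ for some $w\in W$. The last assertion of Theorem \ref{th1} follows by taking $\Omega=P_{m,k}$ and using (\ref{upper}). \qed

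\end{document}
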